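# Penalized likelihood scores are inadmissible for learning Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

AIC and BIC are often regarded as marginal likelihood scores under particular priors. This paper shows that, for discrete Bayesian networks, both scores are inadmissible. For any three or more variables and every sufficiently large sample size, we construct a learning rule that recovers every network at least as often as the score does, and some networks strictly more often. Consequently, no prior that gives each structure positive probability and a parameter density reproduces the choices of the score. The loss can be total: on a sequence of binary networks, the recovery probability of the score tends to zero while that of a dominating rule tends to one. The cause is the v-structure. In a search space closed under arc deletion, the scores are admissible at large sample sizes if and only if no variable may have two parents.

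## 1 INTRODUCTION

Two families of scores are widely used for learning Bayesian networks. The first consists of marginal likelihood (ML) scores such as BDe and BDeu (Buntine, 1991; Heckerman *et al.*, 1995), which select a maximum a posteriori (MAP) structure. The second consists of penalized likelihood scores such as AIC (Akaike, 1974) and BIC (Schwarz, 1978). BDeu is sensitive to its equivalent sample size (ESS) (Silander *et al.*, 2007) and can prefer redundant parents (Suzuki, 2017). The second family is therefore attractive as a substitute that needs no prior.

Ueno (2010) proposed that the two families are one. From an asymptotic expansion of the log-ML, he obtained AIC by making the hyperparameters proportional to the observed counts, and BIC by setting them to one. He concluded that changing the prior knowledge suffices to express the various scores. However, the first of these priors uses the training data. The second correspondence, like those of Haughton (1988) and Bouckaert (1994), has a remainder that can change the selected structure.

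Results for linear regression support the unified view. George and Foster (2000) gave priors whose posteriors rank models exactly as AIC or BIC does when the variance is known. Takada (1982) proved the admissibility of AIC-type variable selection. These results concern normal linear models only.

Barron, Roos, and Watanabe (2014) asked when the maximized likelihood is itself a Bayes mixture, and showed that negative weights can be necessary. Their question concerns the value of a score. Scores with very different values can select the same structure, so its answer does not determine the quality of the selection.

Thus it has remained unclear whether penalized likelihood learns networks as some Bayesian would, and whether anything is lost if it does not. This paper answers both questions, allowing arbitrary priors that may depend on the sample size.

First, we show that the unified view is exactly right when the search space has no v-structures (Theorem 1). In any search space that is closed under arc deletion and permits two parents, however, the usual penalized scores are inadmissible (Theorem 2). To our knowledge, this is the first inadmissibility result for AIC or BIC as a network learning rule. In contrast, BDeu is admissible for every ESS.

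Second, we show that the improvement can be as large as possible. There is a rule that is never worse than BIC and that, on a sequence of networks, raises the recovery probability from nearly zero to nearly one. The same holds for AIC (Theorem 3).

The mechanism is as follows. If $x$ and $y$ are independent, two records with $(x,y)=(0,0),(1,1)$ are exactly as probable as two records with $(x,y)=(0,1),(1,0)$. Which of these occurs is a fair coin under both $x\to z$ and $x\to z\leftarrow y$. Nevertheless, the coin moves the maximized likelihood, so the score sometimes chooses between these structures by a coin toss. Ancillary statistics are known to cause failures of optimality in other problems (Cox, 1958; Brown, 1990).

We measure performance by the probability of recovering the true structure. The MAP structure is designed for this criterion, and the experiments of Ueno (2010) report it.

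## 2 LEARNING BAYESIAN NETWORKS

Let $x_1,\dots,x_N$ be variables, where $x_i$ takes values in $\{0,\dots,r_i-1\}$ and $r_i\ge2$. For a directed acyclic graph (DAG) $g$ with parent sets $\Pi_i$, let $M(g)$ be the set of distributions $\prod_i p(x_i\mid\Pi_i)$, and let $k(g)$ be the number of free parameters. DAGs with the same $M(g)$ are regarded as the same *structure*. This happens exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). A *search space* $G$ is a set of DAGs.

A dataset $\mathbf X$ is a sequence of $n$ independent records. Write $P(\mathbf X)$ for its probability under $P$, and put $\ell(g)=\max_{P\in M(g)}\log P(\mathbf X)$. Logarithms are natural. The *penalized rule* is

$$\hat g(\mathbf X)=\arg\max_{g\in G}\{\ell(g)-\mathrm{pen}_n(g)\}, \tag{1}$$

where the penalty depends only on the structure and on $n$. Ties are broken by a fixed ordering of the structures. AIC has $\mathrm{pen}_n(g)=k(g)$, and BIC has $\mathrm{pen}_n(g)=\frac12k(g)\log n$.

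A *prior* consists of structure probabilities $\pi(g)$ and a probability measure on each $M(g)$. It may depend on $n$ but not on $\mathbf X$. The ML $p(\mathbf X\mid g)$ is the prior mean of $P(\mathbf X)$ over $M(g)$. A MAP structure maximizes $\pi(g)p(\mathbf X\mid g)$.

A general *rule* $\delta$ outputs $g$ with probability $\delta(g\mid\mathbf X)$. Its *recovery probability* is

$$R_\delta(g,P)=\sum_{\mathbf X}P(\mathbf X)\,\delta(g\mid\mathbf X),\qquad g\in G,\ P\in M(g).$$

A rule $\delta'$ *dominates* $\delta$ if $R_{\delta'}\ge R_\delta$ for all such pairs $(g,P)$, with strict inequality for at least one. A rule is *admissible* if no rule dominates it.

The function $R_\delta$ is a polynomial in $P$, and the positive distributions faithful to $g$ are dense in $M(g)$ (Meek, 1995). Restricting attention to those distributions therefore changes neither definition.

The following fact is standard.

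**Proposition 1** *A rule that always outputs a MAP structure is admissible if (a) the MAP structure is unique for every dataset, or (b) every $\pi(g)$ is positive and every parameter prior has a positive density. Case (b) includes BDeu with any ESS.*

**Proof 1** The prior mean of $R_\delta$ is $\sum_{\mathbf X,g}\delta(g\mid\mathbf X)\pi(g)p(\mathbf X\mid g)$, which is maximized exactly by the MAP rules. A dominating rule must also attain this maximum. In case (a), it then coincides with the given rule. In case (b), strict improvement at one point extends by continuity to a set of positive prior probability, which contradicts maximality. □

For our calculations, put $\psi(o,e)=o\log(o/e)-o+e$. Taylor's theorem gives

$$\frac{(o-e)^2}{2\max(o,e)}\le\psi(o,e)\le\frac{(o-e)^2}{2\min(o,e)}. \tag{2}$$

Let $\hat I$ denote empirical conditional mutual information. Then $n\hat I(u;v\mid C)$ is the sum of $\psi(\text{observed count},\text{fitted count})$ over the table of $(u,v,C)$, where the fit assumes $u\perp v\mid C$.

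Suppose that the variables are $x,y,z$ and a possibly empty set $W$. Define

$$T=n\hat I(y;z\mid x,W),\qquad A=n\hat I(y;x\mid W),\qquad B=n\hat I(y;z\mid W).$$

Table 1 defines six structures. In each, $W$ is complete and all its members are parents of $x$, $y$ and $z$. The last column follows from the chain rule.

Table 1: Six structures

| Structure | Arcs among $x,y,z$ | $\ell(g)-\ell(g_0)$ |
|---|---|---|
| $g_0$ | $x\to z$ | $0$ |
| $g_1$ | $x\to z\leftarrow y$ | $T$ |
| $g_2$ | $z\to x\leftarrow y$ | $T+A-B$ |
| $g_3$ | $x\to z\to y$ | $B$ |
| $g_4$ | $y\leftarrow x\to z$ | $A$ |
| $g_5$ | complete | $T+A$ |

Call a statement $u\perp v\mid C$ *basic* if $\{u,v\}$ is $\{x,y\}$ or $\{y,z\}$ and $C\supseteq W$.

**Lemma 1** *Every structure $g$ outside Table 1 entails a non-basic statement $u\perp v\mid C$, and then $\ell(g)\le\ell(g_5)-n\hat I(u;v\mid C)$.*

**Proof 2** Suppose that $g$ entails only basic statements. Nonadjacent vertices are d-separated by some set, so only $\{x,y\}$ and $\{y,z\}$ can be nonadjacent. The middle vertex of a v-structure belongs to no set that separates its ends, so it is not in $W$. The remaining choices of skeleton and v-structures are exactly those in Table 1.

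For the inequality, note that $\ell(g_5)-\ell(g)=n\min_{P\in M(g)}\mathrm{KL}(\hat P\|P)$, where $\hat P$ is the empirical distribution. Marginalizing to $(u,v,C)$ does not increase the divergence. The marginal divergence is at least $\hat I(u;v\mid C)$, because $P$ satisfies $u\perp v\mid C$. □

## 3 FINITE-SAMPLE ANALYSES OF PENALIZED SCORES

This section determines when a penalized rule is a MAP rule. We begin with the positive case. Its proof adapts the convexity idea behind the complete class theorems of Birnbaum (1955) and Matthes and Truax (1967).

**Theorem 1** *Suppose that no DAG in $G$ has a v-structure. For every $n$ and every penalty, there is a prior under which $\hat g(\mathbf X)$ is the unique MAP structure for every $\mathbf X$.*

**Proof 3** There are finitely many datasets. A small change of the penalty therefore removes all ties without changing $\hat g$.

For a DAG without v-structures, $M(g)$ consists of the distributions that factorize over the cliques of its skeleton (Lauritzen, 1996, Chapter 3). Hence, if $P\in M(g)$ and $\beta>0$, the distribution proportional to $P^\beta$ also belongs to $M(g)$.

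Let $P_{g,\mathbf X'}$ be a maximum likelihood estimate in $M(g)$ from a dataset $\mathbf X'$. Summing over all datasets of size $n$, define

$$f_g(\mathbf X)=e^{-\beta\,\mathrm{pen}_n(g)}\sum_{\mathbf X'}P_{g,\mathbf X'}(\mathbf X)^\beta .$$

This is a positive combination of likelihoods from $M(g)$. Up to one common constant, it therefore equals $\pi(g)p(\mathbf X\mid g)$ for some prior. The largest term in the sum has $\mathbf X'=\mathbf X$. Thus $\beta^{-1}\log f_g(\mathbf X)\to\ell(g)-\mathrm{pen}_n(g)$ as $\beta\to\infty$, and any sufficiently large $\beta$ works. □

For the negative case, we assume that the penalty satisfies

$$0\le\mathrm{pen}_n(g)=o(n^{1/8}),\qquad \mathrm{pen}_n(g')-\mathrm{pen}_n(g)\ge k(g')-k(g)\ \text{ if }M(g)\subseteq M(g'), \tag{3}$$

for all large $n$. This covers AIC, BIC, the $\log\log n$ penalties of Hannan and Quinn (1979), and every description length penalty of the form $(\frac12+o(1))k(g)\log n$.

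**Theorem 2** *Let $G$ be closed under arc deletion and contain a DAG in which some variable has at least two parents. Under (3), for every sufficiently large $n$, the penalized rule is dominated by a deterministic rule. The improvement is strict for almost all parameters of one structure.*

**Proof 4** *Step 1: Two types of dataset.* By closure, $G$ contains DAGs whose only arcs form a single v-structure. Let $g_1$, with arcs $x\to z\leftarrow y$, be one of smallest penalty. Then $g_0\in G$. If $g_2\in G$, its penalty is at least that of $g_1$. Let $r$ be the number of states of $z$. By (3),

$$S:=\mathrm{pen}_n(g_1)-\mathrm{pen}_n(g_0)\ge2(r-1).$$

Put $t=3$ if $r=2$, and $t=2$ otherwise. Define

$$h=\lfloor n^{1/4}\rfloor,\qquad m=h^2+rh+t,\qquad \tau=S-\frac1{10h},\qquad \sigma=\frac{\tau}{r-1}.$$

Then $S^2=o(h)$ and $\sigma\ge2-\frac1{10h}\ge1.9$. Define two tables with rows $x=0,1$ and columns $z=0,\dots,r-1$:

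$$U^\circ=\begin{pmatrix}h&h&\cdots&h\\ h^2&0&\cdots&0\end{pmatrix},\qquad E=\begin{pmatrix}h+\frac tr&h+\frac tr&\cdots&h+\frac tr\\ h^2-\tau&\sigma&\cdots&\sigma\end{pmatrix}.$$

Their totals are $m-t$ and $m$.

Consider datasets in which $x,y\in\{0,1\}$ and every variable other than $x,y,z$ is always 0. Let $U$ and $V$ be the $(x,z)$ tables of the records with $y=0$ and $y=1$, respectively. Such a dataset has *type* $a\in\{0,1\}$ if the following hold.

- $U$ is obtained from $U^\circ$ by adding $t$ records to row $a$. We write $j_z$ for the number added in column $z$.
- Every entry of $V$ is within 6 of the corresponding entry of $\frac{n-m}{m}E$.

We claim that, for large $n$,

$$\hat g=g_1\text{ on all datasets of type 0},\qquad \hat g=g_0\text{ on all datasets of type 1}. \tag{4}$$

The estimates below are uniform over these datasets and over the finitely many choices of $(x,y,z)$.

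*Step 2: Reduction to three competitors.* Deleting an arc that touches a constant variable preserves $\ell$ and lowers the penalty. Hence only arcs among $x,y,z$ matter, and we can use Lemma 1 with $W=\emptyset$.

Let $D=\sum_{x,z}\psi(U_{xz},E_{xz})$. Let $D_x$ and $D_z$ be the corresponding sums for the row margins and the column margins. We show that

$$T=D-D_x+o(1/h),\qquad A=D_x+o(1/h),\qquad B=D_z+o(1/h). \tag{5}$$

Let $v$ index the entries of the table or of either margin. Under independence from $y$, the fitted count for $U_v$ is $m(U_v+V_v)/n$. Since $U_v-E_v=\mathcal O(S)$, this fitted count equals

$$E_v+\mathcal O(mS/n)=E_v+o(1/h).$$

The derivative $\partial\psi/\partial e=1-o/e$ is bounded here, so replacing the fitted count by $E_v$ costs $o(1/h)$. Each $V_v$ is at least a constant times $h^2$ and differs from its own fitted count by $\mathcal O(S)$. By (2), its term is $\mathcal O(S^2/h^2)=o(1/h)$. Since $T+A=n\hat I(y;x,z)$, this proves (5).

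All margins of $U$ and $E$ are at least $h$. Thus (2) gives $A,B=\mathcal O(S^2/h)=o(1)$. By (3), $g_0$ beats $g_3$ and $g_4$, and $g_1$ beats $g_5$, whenever these competitors belong to $G$.

The only non-basic statements are $x\perp z$ and $x\perp z\mid y$. In both $V$ and $U+V$, entry $(0,1)$ is $(1+o(1))n/h$, whereas its fitted count under independence of $x$ and $z$ is $\mathcal O(n/h^2)$. Hence $n\hat I\ge n/(3h)$ for both statements. Since $T+A=\mathcal O(S)$, Lemma 1 and (3) show that $g_0$ beats every structure outside Table 1. Only $g_0,g_1,g_2$ remain.

*Step 3: Type 0.* Here $D_x=0$. Our choice of $t$ ensures that $\sum_z(j_z-t/r)^2\ge\frac12$. Using (2) and $\psi(0,\sigma)=\sigma$, we obtain

$$T-S\ge\frac1{4(h+3)}-\frac1{10h}-o(1/h)>0.$$

Therefore, $g_1$ beats $g_0$.

The margin of column 1 is larger in $E$ than in $U$ by $t/r+\sigma-j_1\ge1/(2r)$. Hence $D_z\ge1/(9r^2h)$ for large $n$, and $B>A$. Therefore, $g_1$ also beats $g_2$.

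*Step 4: Type 1.* Let $J=\sum_{z\ge1}j_z$. We have

$$D-D_x=\sum_{x,z}U_{xz}\log\frac{U_{xz}/U_x}{E_{xz}/E_x}=\tau-J+\sum_{z\ge1}j_z\log\frac{j_z}{\sigma}+\mathcal O(S^2/h^2),$$

because row 0 is uniform in both tables and contributes zero. Since $\log(3/1.9)<\frac12$,

$$T-S\le-\frac1{10h}-\frac J2+o(1/h)<0.$$

Therefore, $g_0$ beats $g_1$.

The score of $g_2$ exceeds that of $g_0$ by at most $T-S+A-B$. If $J\ge1$, this is negative because $A=o(1)$. If $J=0$, then (2) gives

$$D_x=(1+o(1))\frac{t^2/r}{2h},\qquad D_z\ge(1-o(1))\frac{(t/r+\sigma)^2}{2h}.$$

For both values of $t$, $(t/r+\sigma)^2>2t^2/r$. Hence $B>A$, and the difference is again negative. This proves (4).

*Step 5: The dominating rule.* Let $p_{xyz}$ be the probability of the record with the indicated values and all other variables equal to 0. Put

$$p_{xy}=\sum_zp_{xyz},\qquad \Delta=p_{000}p_{011}-p_{001}p_{010}.$$

Round $\frac{n-m-t-2}{m}E$ to an integer table $V^\circ$ with the same total, changing each entry by less than 1. Define

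$$Q=\prod_{x,z}p_{x0z}^{U^\circ_{xz}}\,p_{x1z}^{V^\circ_{xz}},$$

$$\Phi_1=Q\,p_{10}^{\,t}\,p_{01}^{\,t+2},\qquad \Phi_0=Q\,p_{00}^{\,t-2}\,p_{11}^{\,t}\,(p_{00}p_{01}-\Delta)(p_{00}p_{01}+\Delta).$$

Both are homogeneous polynomials of degree $n$ in the $p_{xyz}$, with nonnegative integer coefficients at most $r^{2t+2}$. Each monomial of $\Phi_a$ is the probability of a dataset of type $a$. That dataset has at least $n$ distinct orderings, all with the same probability.

For each monomial of $\Phi_a$, choose as many orderings as its coefficient, which is possible for large $n$. This gives a set $F_a$ of datasets of type $a$ such that $P(F_a)=\Phi_a$ for every $P$.

Let $\delta$ output $g_0$ on $F_0$, $g_1$ on $F_1$, and $\hat g$ elsewhere. By (4), it reverses the decision of $\hat g$ on both sets. The probability of outputting $g_1$ increases by $\Phi_1-\Phi_0$, and that of outputting $g_0$ decreases by the same amount. All other output probabilities are unchanged.

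On $M(g_1)$ we have $p_{10}p_{01}=p_{00}p_{11}$, so

$$\Phi_1-\Phi_0=Q\,p_{00}^{\,t-2}\,p_{11}^{\,t}\,\Delta^2\ge0. \tag{6}$$

This is positive for almost all parameters of $g_1$. It is zero on $M(g_0)\subset M(g_1)$, where $\Delta=0$. Therefore, $\delta$ dominates $\hat g$. □

Combining the two theorems gives a complete classification for these search spaces.

**Corollary 1** *Let $G$ be closed under arc deletion, assume (3), and let $n$ be sufficiently large. The following are equivalent.*

1. *Every variable has at most one parent in every DAG of $G$.*
2. *Under some prior, $\hat g(\mathbf X)$ is the unique MAP structure for every $\mathbf X$.*
3. *The rule $\hat g$ is admissible.*

*If these conditions fail, then for every prior with positive structure probabilities and parameter densities, there is a dataset on which $\hat g$ is not even tied for the MAP.*

**Proof 5** Theorem 1 gives $1\Rightarrow2$, Proposition 1 gives $2\Rightarrow3$, and Theorem 2 gives $3\Rightarrow1$. Under a prior as in the last assertion, (6) shows that $R_\delta$ has a strictly larger prior mean than $R_{\hat g}$. Hence $\hat g$ is not a MAP rule. □

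## 4 ASYMPTOTIC ANALYSES OF AIC AND BIC

The gain (6) is very small because it removes a single coin toss. A variable with many parent configurations can contribute many such coins to the score. This section shows that their combined effect can decide whether learning succeeds.

**Theorem 3** *Consider all DAGs on $N=d+3$ binary variables. Let $q=2^d$ and $n=q^{14}$, and let $\mathrm{pen}_n(g)=c\,k(g)$ with $1\le c=c_d\le\log n$. For all large $d$, there are a rule $\delta$ dominating $\hat g$, a structure $g_1$, and a positive distribution $P$ faithful to $g_1$ such that*

$$R_{\hat g}(g_1,P)\to0\qquad\text{and}\qquad R_\delta(g_1,P)\to1\qquad(d\to\infty).$$

We use the classical optimality of two-sided tests in a one-parameter exponential family (see Lehmann and Romano, 2005, Section 4.2). The form we need is proved in Step 2.

**Proof 6** Name the variables $x,y,z$ and $W$, with $|W|=d$. Relative to $g_0$, the structures $g_1,\dots,g_5$ have $2q,2q,q,q,3q$ additional parameters.

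Call a value of $W$ a *context*. A context is *common* if it has at most two ones. The all-ones context is the *signal* context. The remaining $q-\mathcal O(d^2)$ contexts are *rare*. Each of $T,A,B$ is a sum of nonnegative contributions from the contexts.

*Step 1: A partition of the datasets.* A rare context is *active* if the following hold.

- It occurs in exactly four records, three with $x=0$ and one with $x=1$.
- The first two records with $x=0$ have $y=1$ and different values of $z$.
- The other two records, called *free*, have different values of $y$.

The *coin* of an active context is 1 if its free record with $x=0$ has $y=0$, and is 0 otherwise. If the coin is 0, then $x$ determines $y$ in this context, and the contribution to $T$ is zero. If the coin is 1, the contribution is

$$\gamma=(3\log3-2\log2)-2\log2=\log(27/16),$$

whatever the values of $z$ in the free records.

Put two datasets in the same *block* if one is obtained from the other by the following changes.

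- Change $(y,z)$ in free records, keeping the two values of $y$ different within each active context.
- Change $y$ in records of the signal context, preserving the $(x,y)$ and $(y,z)$ tables of that context.

These changes are reversible and preserve the set of active contexts, so the blocks form a partition.

Fix a block with $L$ active contexts. Let $K$ be the sum of the coins, and let $s$ be the number of signal records with $(x,y,z)=(0,0,0)$. All two-way margins of the signal table are fixed. Its entries therefore have the form

$$n_{xyz}=\text{const}_{xyz}+(-1)^{x+y+z}s,$$

and $s$ ranges over the interval of integers for which they are nonnegative. On the block,

$$T=T_0+T^*(s)+\gamma K, \tag{7}$$

where $T_0$ is constant and $T^*(s)$ is the contribution of the signal context. Up to a constant, $T^*(s)=\sum n_{xyz}\log n_{xyz}$. Hence $T^*$ is convex, and it changes by $\mathcal O(\log n)$ when $s$ changes by one.

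The number of assignments of $y$ to the signal records that yield $s$ is $\prod_{x,z}\binom{n_{x0z}+n_{x1z}}{n_{x0z}}$. By the entropy bounds for binomial coefficients, a constant multiple $\nu(s)$ of this number satisfies

$$(n+1)^{-4}e^{-T^*(s)}\le\nu(s)\le e^{-T^*(s)}. \tag{8}$$

Let $P\in M(g_1)$ be positive. The block is a product set, so the active contexts and the signal context are conditionally independent given the block. Each coin is fair, because $x\perp y\mid W$ and the free values of $z$ are summed out.

Consequently, given the block, $K$ is $\mathrm{Binomial}(L,\frac12)$ and is independent of $s$. The law of $s$ is proportional to $\nu(s)\omega^s$, where

$$\omega=\prod_{x,y,z}P(x,y,z\mid\text{signal context})^{(-1)^{x+y+z}}.$$

If $P\in M(g_0)$, then $\omega=1$.

*Step 2: The dominating rule.* Call a block *good* if $\hat g\in\{g_0,g_1\}$ throughout it. On a good block, $\hat g$ compares (7) with $2cq$. The conditional probability $\rho(s)$ of outputting $g_1$, given $s$, is therefore the same for every positive $P\in M(g_1)$.

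Among functions $\varphi$ with values in $[0,1]$ that satisfy

$$\sum_s\nu(s)\varphi(s)=\sum_s\nu(s)\rho(s),\qquad \sum_ss\,\nu(s)\varphi(s)=\sum_ss\,\nu(s)\rho(s), \tag{9}$$

choose one that maximizes $\sum_ss^2\nu(s)\varphi(s)$. Then

$$\varphi\text{ vanishes strictly between any two points at which }\varphi<1. \tag{10}$$

Otherwise, we could move mass from the middle point to the two outer points, preserving (9) and increasing the objective.

It follows that every convex function $f$ satisfies

$$\sum_sf(s)\nu(s)\varphi(s)\ge\sum_sf(s)\nu(s)\rho(s). \tag{11}$$

Indeed, if $\varphi\equiv1$, then $\rho\equiv1$. Otherwise, let $s_-$ and $s_+$ be the first and last points with $\varphi<1$. Let $\lambda$ be the affine function that agrees with $f$ at these points, taking a supporting line if they coincide. By (10), $(f-\lambda)(\varphi-\rho)\ge0$ everywhere. Summing with weights $\nu$ and using (9) proves (11).

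On good blocks, let $\delta$ output $g_1$ with probability $\varphi(s)$ and $g_0$ otherwise. On the other blocks, let $\delta=\hat g$.

Taking $f(s)=\omega^s$ in (11) shows that the recovery probability of $g_1$ does not decrease. The first equality in (9) shows that the recovery probability of $g_0$ is unchanged. These conclusions extend to all $P$ in the respective models by continuity, and the other structures are unaffected. Thus $R_\delta\ge R_{\hat g}$ everywhere. It remains to find a distribution with the stated limits.

*Step 3: A distribution that excludes other structures.* Consider weights $a(w,x,z)b(w,y)$ supported on the common contexts $w$. For each non-basic statement $u\perp v\mid C$, form the $2\times2$ table of total weights of $(u,v)$ on the event that all variables in $C$ are 0. Its determinant is a polynomial of degree four in the values of $a$ and $b$.

This polynomial is not zero. To see this, give unit weight to two records. One is all zeros, and the other has ones at $u$ and $v$. If $\{u,v\}$ is $\{x,y\}$ or $\{y,z\}$, give the second record an additional one at a variable of $W\setminus C$. These weights have the required form, and the determinant is 1.

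The product of all these determinants has degree less than $4N^22^N$. It is therefore nonzero at some point with all coordinates in $\{1,\dots,4N^22^N\}$. At that point the total weight is $\mathcal O(d^6q^2)$, which is at most $q^3$ for large $d$. Normalizing gives a distribution $P_0\in M(g_0)$ for which every such determinant has absolute value at least $q^{-6}$.

In a $2\times2$ table, each entry differs from its fitted value by the absolute determinant divided by the total. Hence, if the empirical distribution is within $o(q^{-6})$ of $P_0$ in total variation, (2) gives

$$n\hat I(u;v\mid C)\ge\tfrac18nq^{-12}=q^2/8\quad\text{for every non-basic statement}. \tag{12}$$

*Step 4: The target distribution.* Consider a single context with a $\mathrm{Poisson}(1/10)$ number of records, each uniform in $(x,y,z)$. Let $\mu\le0.1\log2$ be its mean contribution to $T$, and let $\kappa>0$ be the probability that it is active. Put

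$$\eta=\tfrac12\kappa\log\cosh(\gamma/2)\in(0,0.02).$$

These constants do not depend on $d$. Define $\varepsilon_1,\varepsilon_2>0$ by

$$\tfrac12q^2\varepsilon_1^2=\tfrac12cq,\qquad \tfrac12q^2(\varepsilon_1^2+\varepsilon_2^2)=(2c-\mu-\eta)q.$$

Let $P$ give each rare context probability $1/(10n)$, with $(x,y,z)$ uniform. Let it give the signal context probability $q^2/n$, with conditional distribution

$$\tfrac18\left(1+\varepsilon_1(-1)^{y+z}+\varepsilon_2(-1)^{x+y+z}\right).$$

Distribute the remaining mass according to $P_0$. For large $d$, $P$ is positive. It satisfies $x\perp y\mid W$, so $P\in M(g_1)$. We estimate the contribution of each kind of context under $P$.

*Rare contexts.* The binomial number of rare records is within $q^2/n=o(1)$ of a Poisson variable in total variation. We may therefore treat the rare contexts as independent copies of the context above.

By the law of large numbers, they contain $0.1q+o_p(q)$ records and contribute $\mu q+o_p(q)$ to $T$. Also,

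$$L=\kappa q+o_p(q),\qquad K=L/2+o_p(q).$$

A context contributes at most $\log2$ per record to each of $T,A,B$. Thus, with probability tending to one, the rare contexts contribute at most $0.08q$ to each statistic throughout the observed block.

*Common contexts.* In each of these, $y$ is independent of $(x,z)$. Its contribution to each statistic is at most its count times the divergence of its empirical distribution from its true distribution. This is at most Pearson's statistic, whose mean is at most 7. The total contribution is therefore $\mathcal O_p(d^2)$.

*Signal context.* Each count is within $\mathcal O_p(q)$ of its mean, and each fitted count in $T^*$ is $q^2/8+\mathcal O_p(q)$. We have $\varepsilon_i=\mathcal O(\sqrt{c/q})$ and $c=\mathcal O(d)$. Hence (2) gives

$$T^*(s)=(2c-\mu-\eta)q+o_p(q).$$

Similarly, the contributions to $A$ and $B$ are $\mathcal O_p(1)$ and $cq/2+o_p(q)$. These two are constant on the block.

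Shifting $s$ by the integer nearest to $-q^2\varepsilon_2/8$ removes the $\varepsilon_2$ term, so $\min T^*\le cq/2+o_p(q)$. At either end of the range of $s$, some count is zero, so $T^*\ge q^2/8-\mathcal O_p(q)$ there.

Collecting these estimates, the observed dataset satisfies

$$T=2cq-\eta q+o_p(q). \tag{13}$$

Moreover, with probability tending to one, the following hold throughout its block:

$$A\le0.1q,\qquad 0.4cq\le B\le0.6cq,\qquad T_0+\gamma L\le0.1q,\qquad \min T^*\le cq. \tag{14}$$

All empirical distributions in the block are within $\mathcal O_p(d/\sqrt n+q^2/n)=o_p(q^{-6})$ of $P_0$. Thus (12) also holds throughout the block.

By (14), $g_0$ beats $g_3$ and $g_4$, and $g_1$ beats $g_2$ and $g_5$. By (12) and Lemma 1, $g_1$ beats every structure outside Table 1, because its penalty is at most $8cq=o(q^2)$. The observed block is therefore good. By (13), $\hat g=g_0$ with probability tending to one.

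*Step 5: The new rule succeeds.* Work on the event just described, and let $s_0$ minimize $T^*$. By (14), $\rho$ vanishes wherever $T^*<1.9cq$. Equations (8) and (9) give

$$\sum\nu\varphi\le(n+1)e^{-1.9cq}<(n+1)^{-4}e^{-cq}\le\nu(s_0).$$

Hence $\varphi(s_0)<1$.

The observed $s$ has $T^*(s)>cq$, so $s\ne s_0$. Assume $s>s_0$; the other case is symmetric. Suppose that $\varphi(s)<1$, and take $f(s')=\max(s'-s_0,0)$. By (10), $\varphi$ vanishes strictly between $s_0$ and $s$. Since $T^*$ is nondecreasing to the right of $s_0$,

$$\sum f\nu\varphi\le n(n+1)e^{-T^*(s)}. \tag{15}$$

For a lower bound, put

$$\Lambda=\sum_{j=0}^L2^{-L}\binom Lj e^{\gamma j}=\left(\frac{1+e^\gamma}{2}\right)^L,$$

and choose $j$ whose term is at least $\Lambda/(L+1)$. Let $s_1$ be the first point to the right of $s_0$ with

$$T^*(s_1)>2cq-T_0-\gamma j.$$

Such a point exists because $T^*$ is of order $q^2$ at the end of the range. Since $T^*(s_0)$ is below this threshold, $T^*(s_1)$ exceeds it by only $\mathcal O(\log n)$. By (7), $\rho(s_1)\ge2^{-L}\binom Lj$. Therefore, (8) yields

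$$\sum f\nu\rho\ge\nu(s_1)\rho(s_1)\ge n^{-\mathcal O(1)}e^{T_0-2cq}\Lambda. \tag{16}$$

Combining (11), (15) and (16), we obtain

$$T^*(s)+T_0+\log\Lambda\le2cq+\mathcal O(\log n). \tag{17}$$

However,

$$\log\Lambda=\gamma L/2+L\log\cosh(\gamma/2)=\gamma K+2\eta q+o_p(q).$$

By (7) and (13), the left side of (17) is $2cq+\eta q+o_p(q)$. Since $\log n=\mathcal O(d)=o(q)$, inequality (17) fails with probability tending to one. Consequently, $\varphi(s)=1$ with probability tending to one, and $R_\delta(g_1,P)\to1$.

Finally, replace $P$ by a positive distribution faithful to $g_1$ that is close enough to change both recovery probabilities by at most $1/d$. □

## 5 NUMERICAL EXAMPLES

We illustrate Theorem 2 for AIC with three binary variables. Here $S=2$ and $t=3$. Table 2 gives the leading terms of (5) as $n\to\infty$, where $j_1$ is the number of added records with $z=1$.

Table 2: Statistics for the two types of dataset

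| | $j_1=0$ | $j_1=1$ | $j_1=2$ | $j_1=3$ |
|---|---|---|---|---|
| $T-S$, type 0 | $2.15/h$ | $0.15/h$ | $0.15/h$ | $2.15/h$ |
| $T-S$, type 1 | $-0.1/h$ | $-1.69$ | $-2.00$ | $-1.78$ |
| $A$, type 0 | $o(1/h)$ | $o(1/h)$ | $o(1/h)$ | $o(1/h)$ |
| $A$, type 1 | $2.25/h$ | $2.25/h$ | $2.25/h$ | $2.25/h$ |
| $B$, both types | $6.125/h$ | $3.125/h$ | $1.125/h$ | $0.125/h$ |

The first row is positive throughout, and the second is negative throughout. Thus AIC includes or omits the arc $y\to z$ according to how the values of $x$ and $y$ happen to be paired. The values of $z$ in the added records do not affect its decision, although the pairing alone carries no information about that arc.

In Theorem 3, each active context adds $\gamma/2\approx0.262$ to $T$ on average. False arcs arise mainly when unusually many coins equal 1, so the corresponding quantity in (16) is $\log\frac{1+e^\gamma}{2}\approx0.295$. The dominating rule gains the difference, about $0.034$ per active context. The constant $\eta$ is very small, and we have not optimized the construction for practical sample sizes.

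## 6 CONCLUSIONS

We examined whether a change of prior knowledge can turn the marginal likelihood into AIC or BIC, as judged by the structure selected. It can for forests and, more generally, for search spaces without v-structures. In the usual search spaces that permit two parents, the penalized scores are inadmissible at every sufficiently large sample size. Along a sequence of binary networks, a dominating rule raises the recovery probability from nearly zero to nearly one. BDeu cannot be improved in this way for any ESS.

These results concern exact recovery of the equivalence class, and they do not imply that BDeu itself dominates AIC or BIC. The networks in Theorem 3 are dense and have many rare parent configurations. It remains open how large the gain can be for networks of bounded in-degree, and whether a decomposable score can dominate BIC.
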